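# SHORT PROOFS FOR SPARSE PROJECTION AND UNIQUENESS OF SPARSE NON-NEGATIVE MATRIX FACTORIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sparse non-negative matrix factorization (sNMF) relies on Hoyer's algorithm for projecting onto the non-negative vectors of prescribed 1- and 2-norm. The sparse projection theorem of Theis, Stadlthanner and Tanaka states that no step of this algorithm changes the nearest point. Here it is derived from a single exchange argument, which merges two coordinates and then moves along a segment. The proof covers any real input, any number of negative coordinates and non-unique projections. Their uniqueness theorem for the factorization is then obtained from the strict convexity of the Euclidean ball.

## 1. INTRODUCTION

In Hoyer's version of non-negative matrix factorization [2], gradient steps alternate with projections onto a non-convex set of vectors of fixed sparseness. Theis, Stadlthanner and Tanaka [5] gave three results on this model: the projection is unique almost everywhere, Hoyer's algorithm computes it, and the factorization is unique in certain cases.

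The difficulty lies in the second result, where one has to justify discarding a negative coordinate for good. Thom and Palm [6] point out that the argument of [5] covers only the case of a single negative entry. They give a complete proof for a modified algorithm through a long study of simplex geometry. The other known route expresses the projection as a rescaled soft thresholding of the input, using Lagrange multipliers [4, 7] or a loop invariant [8]. Liu, Wang and Song [3] include non-unique projections by means of duality and a case analysis of a piecewise quadratic function. To justify Hoyer's steps in this way, one must derive the formula, separate the cases in which it fails, and determine the sign of the threshold.

In section 2 we prove the sparse projection theorem, theorem 2.3, without multipliers, thresholds or a formula for the projection. All the work is done in lemma 2.4, which needs only the Schwarz inequality and the intermediate value theorem. The lemma could also be deduced from [3]; its direct proof is, to our knowledge, new. Correctness of the algorithm and uniqueness almost everywhere follow together, corollary 2.5. In section 3 we give a short proof of uniqueness of the factorization, theorem 3.1. Two of its hypotheses have to be taken as they are used in the proof in [5], because the literal statement has counterexamples.

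## 2. SPARSE PROJECTION

We write $\|\cdot\|$ for the 2-norm, $\mathbf e:=(1,\dots,1)^\top$, and $\rho(\mathbf w):=\|\mathbf w\|_1/\|\mathbf w\|$ for $\mathbf w\ne0$. Inequalities between vectors are meant coordinatewise. For $\lambda_1,\lambda_2>0$, the target of the projection is

$$M:=\{\mathbf q\in\mathbb R^n \mid \mathbf q\ge0,\ \|\mathbf q\|_1=\lambda_1,\ \|\mathbf q\|=\lambda_2\}.\tag{1}$$

We assume

$$\lambda_2\le\lambda_1<\sqrt n\,\lambda_2,\tag{2}$$

since otherwise $M$ is empty or a single point and the problem is trivial.

**Definition 2.1.** *Let $A(\mathbf x)$ be the set of points of $M$ nearest to $\mathbf x$, called* adjacent *to $\mathbf x$ in [5]. The* exception set *$\mathscr X(M)$ consists of those $\mathbf x$ for which $A(\mathbf x)$ has at least two elements.*

### 2.1 Existence

On the segment from $(1,0,\dots,0)^\top$ to $\mathbf e$, the ratio $\rho$ takes every value in $[1,\sqrt n]$. Rescaling a suitable point shows that $M\neq\varnothing$. Since $M$ is compact, $A(\mathbf x)\ne\varnothing$ for all $\mathbf x$.

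Both $\|\mathbf q\|$ and $\langle\mathbf e,\mathbf q\rangle$ are constant on $M$. Expanding $\|\mathbf x-\mathbf q\|^2$ therefore gives the familiar relations (compare [4, 6])

$$A(\mathbf x)=\operatorname*{argmax}_{\mathbf q\in M}\,\langle\mathbf x,\mathbf q\rangle,\qquad A(a\mathbf x+b\mathbf e)=A(\mathbf x)\quad(a>0,\ b\in\mathbb R).\tag{3}$$

### 2.2 Uniqueness

For the set (1), uniqueness almost everywhere will be a by-product of section 2.3. Theorem 2.6 of [5] asserts it for arbitrary sets, although the argument there shows only that $\mathscr X(M)$ has no interior point. The general statement is due to Erdős [1]. For completeness we include the standard proof by monotonicity; nothing below depends on it.

**Theorem 2.2 (Uniqueness).** *For every $M\subset\mathbb R^n$, the set $\mathscr X(M)$ has Lebesgue measure zero.*

*Proof.* Passing to the closure can only enlarge the exception set, so let $M$ be closed. For an index $i$ and rationals $a<b$, let $E$ be the set of all $\mathbf x$ that have $\mathbf p,\mathbf q\in A(\mathbf x)$ with $p_i\le a$ and $q_i\ge b$. These countably many sets cover $\mathscr X(M)$. Each is closed, because nearest points of a convergent sequence are bounded and their limit points are nearest to its limit.

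Suppose $E$ contains $\mathbf x$ and $\mathbf y=\mathbf x+t\mathbf e_i$, where $t>0$ and $\mathbf e_i$ is the $i$-th unit vector. Take $\mathbf q\in A(\mathbf x)$ with $q_i\ge b$ and $\mathbf p\in A(\mathbf y)$ with $p_i\le a$. Adding $\|\mathbf x-\mathbf q\|^2\le\|\mathbf x-\mathbf p\|^2$ and $\|\mathbf y-\mathbf p\|^2\le\|\mathbf y-\mathbf q\|^2$ gives $t(p_i-q_i)\ge0$, which is false. So $E$ meets each line parallel to $\mathbf e_i$ at most once, and it is a null set by Fubini's theorem. □

### 2.3 Algorithm

We return to the set (1) and consider the following procedure.

> **Algorithm 1: Sparse projection**
>
> **Input:** $\mathbf x\in\mathbb R^n$ and $\lambda_1,\lambda_2$ satisfying (2)
>
> 1. Put $\mathbf r\leftarrow\mathbf x+\frac1n(\lambda_1-\sum_i x_i)\,\mathbf e$.
> 2. Put $\mathbf m\leftarrow(\lambda_1/n)\,\mathbf e$.
> 3. Put $\mathbf s\leftarrow\mathbf m+\alpha(\mathbf r-\mathbf m)$, choosing $\alpha>0$ so that $\|\mathbf s\|=\lambda_2$. If this is impossible, report failure.
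> 4. If $\mathbf s\ge0$, return $\mathbf s$, with zeros in all deleted positions.
> 5. Otherwise choose a nonempty set $J\subset\{j\mid s_j<0\}$, delete these coordinates of $\mathbf x$, put $n\leftarrow n-|J|$ and go to line 1.

Line 1 is the orthogonal projection onto the hyperplane $\sum r_i=\lambda_1$, which is misprinted in [5]. There $J$ is a single index, whereas Hoyer [2] deletes all negative coordinates at once. He also continues with the remaining coordinates of $\mathbf s$ instead of $\mathbf x$. This changes nothing, because $\mathbf s=a\mathbf x+b\mathbf e$ with $a>0$, and lines 1–3 give the same result for inputs related in this way.

**Theorem 2.3 (Sparse projection).** *Let $\mathbf x\in\mathbb R^n$, and suppose lines 1–3 produce $\mathbf r$ and $\mathbf s$. Let $\mathbf u$ arise from $\mathbf s$ by replacing any of its negative coordinates by zero. Then:*

*(i) $\sum r_i=\lambda_1$ and $A(\mathbf r)=A(\mathbf x)$.*

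*(ii) $\sum s_i=\lambda_1$, $\|\mathbf s\|=\lambda_2$ and $A(\mathbf s)=A(\mathbf x)$.*

*(iii) If $s_j\le0$, then $p_j=0$ for every $\mathbf p\in A(\mathbf x)$.*

*(iv) $A(\mathbf u)=A(\mathbf x)$.*

Theorem 2.8 of [5] is the special case in which $\mathbf x\ge0$, $A(\mathbf x)=\{\mathbf p\}$ and one coordinate is replaced. The proof rests on the fact that a vector which is no sparser than the target keeps its zeros when projected.

**Lemma 2.4.** *Let $\mathbf v\ge0$ be nonzero with $\rho(\mathbf v)\ge\lambda_1/\lambda_2$, and let $\mathbf p\in A(\mathbf v)$. Then $v_j=0$ implies $p_j=0$.*

*Proof.* By (3) we may scale $\mathbf v$ so that $\|\mathbf v\|=\lambda_2$. Suppose $v_j=0<p_j$, and choose $i$ with $v_i>0$. Let $\mathbf q$ agree with $\mathbf p$ except that

$$q_i:=\sqrt{p_i^2+p_j^2},\qquad q_j:=0.$$

Then $\|\mathbf q\|=\lambda_2$, and $p_i<q_i\le p_i+p_j$ gives $\langle\mathbf v,\mathbf q\rangle>\langle\mathbf v,\mathbf p\rangle$ and $\rho(\mathbf q)\le\lambda_1/\lambda_2$.

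The segment from $\mathbf q$ to $\mathbf v$ consists of nonzero, non-negative vectors of norm at most $\lambda_2$. By continuity it contains a point $\mathbf w$ with $\rho(\mathbf w)=\lambda_1/\lambda_2$, so $c\mathbf w\in M$ for $c:=\lambda_2/\|\mathbf w\|\ge1$. Since $\langle\mathbf v,\mathbf v\rangle\ge\langle\mathbf v,\mathbf q\rangle$ by the Schwarz inequality,

$$\langle\mathbf v,c\mathbf w\rangle\ge\langle\mathbf v,\mathbf w\rangle\ge\langle\mathbf v,\mathbf q\rangle>\langle\mathbf v,\mathbf p\rangle.$$

By (3), this contradicts $\mathbf p\in A(\mathbf v)$. □

*Proof of theorem 2.3.* (i), (ii) The sums and the norm are as stated by construction. Both $\mathbf r$ and $\mathbf s$ have the form $a\mathbf x+b\mathbf e$ with $a>0$, so (3) applies.

(iii), (iv) Put $\mathbf v:=\max(\mathbf s,0)$. Then $\|\mathbf v\|_1\ge\lambda_1$ and $\|\mathbf v\|\le\lambda_2$, so lemma 2.4 applies to $\mathbf v$. Let $\mathbf y$ be either $\mathbf s$ or $\mathbf u$. We have $\mathbf y\le\mathbf v$, and the two differ only where $\mathbf v$ vanishes. Hence

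$$\langle\mathbf y,\mathbf q\rangle\le\langle\mathbf v,\mathbf q\rangle\quad\text{for all }\mathbf q\in M,$$

with equality for $\mathbf q\in A(\mathbf v)$ by the lemma. The two sides therefore have the same maximum on $M$ and the same maximizers. Thus $A(\mathbf u)=A(\mathbf v)=A(\mathbf s)=A(\mathbf x)$. This is (iv), and (iii) is now the conclusion of the lemma. □

**Corollary 2.5.** *If $\mathbf x\notin\mathscr X(M)$, algorithm 1 returns the point of $M$ nearest to $\mathbf x$; otherwise it reports failure. Moreover, $\mathscr X(M)$ is contained in the union of the hyperplanes $x_i=x_j$, $i\ne j$.*

*Proof.* By (iii), all maximizers of $\langle\mathbf x,\cdot\rangle$ on $M$ vanish on $J$. So line 5 preserves $A(\mathbf x)$, up to the deleted zeros. It also preserves (2), because $\mathbf v=\max(\mathbf s,0)$ satisfies $\lambda_1<\|\mathbf v\|_1\le\sqrt{n-|J|}\,\lambda_2$. The dimension thus decreases but stays at least 2, and the algorithm stops after at most $n-1$ passes.

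If it stops in line 4, then $\mathbf s\in M$ and $A(\mathbf x)=A(\mathbf s)=\{\mathbf s\}$. If it stops in line 3, then (2) and

$$\|\mathbf m+\alpha(\mathbf r-\mathbf m)\|^2=\lambda_1^2/n+\alpha^2\|\mathbf r-\mathbf m\|^2$$

force $\mathbf r=\mathbf m$. So the remaining coordinates of $\mathbf x$, at least two in number, are all equal, and $A(\mathbf x)=M$ in the current dimension. This set has more than one point, since it is nonempty, is invariant under permutations of coordinates, and by (2) contains no multiple of $\mathbf e$. □

## 3. MATRIX FACTORIZATION

### 3.1 Sparse non-negative matrix factorization

In the exact sNMF model, an $m\times T$ data matrix is a product $\mathbf{WH}$ of non-negative matrices of sizes $m\times n$ and $n\times T$, and $\rho$ takes one prescribed value $\tau$ on all rows of $\mathbf H$. As in the uniqueness theorem of [5], we impose neither sparseness nor non-negativity on $\mathbf W$. After scaling the rows, two solutions satisfy

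$$\mathbf{WH}=\tilde{\mathbf W}\tilde{\mathbf H},\qquad\|\mathbf h_i\|=\|\tilde{\mathbf h}_i\|=1,\qquad\|\mathbf h_i\|_1=\|\tilde{\mathbf h}_i\|_1=\tau,\tag{4}$$

where $\mathbf h_i,\tilde{\mathbf h}_i\ge0$ are the rows of $\mathbf H,\tilde{\mathbf H}$.

The mixing matrices are assumed to have full rank, which we take to mean rank $n$. Although [5] introduces the model with $m\le n$, its proof inverts $\tilde{\mathbf W}$, and section 4 shows that smaller rank does not suffice.

### 3.2 Indeterminacies

Scaling has been removed by (4), while permutations remain. Repeated sources cause a further indeterminacy. Suppose $\mathbf h_j=\mathbf h_k$ with $j\ne k$, and let $\mathbf W$ be the identity matrix with row $j$ replaced by the mean of rows $j$ and $k$. Then $\mathbf W\ge0$ is invertible and $\mathbf{WH}=\mathbf{IH}$, but $\mathbf W$ is not a permutation matrix.

So the rows of $\mathbf H$ must be pairwise distinct. Non-degeneracy as defined in [5] only excludes that all normalized rows coincide. This is the same condition for $n=2$, but the example shows that it is too weak for $n\ge3$. The proof in [5] does use $\langle\mathbf h_j,\mathbf h_k\rangle\ne1$ for all $j\ne k$, which is exactly pairwise distinctness.

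### 3.3 Uniqueness

With its hypotheses made precise in this way, theorem 3.3 of [5] reads as follows.

**Theorem 3.1 (Uniqueness of sNMF).** *Let (4) hold, with $\mathbf W,\tilde{\mathbf W}$ of rank $n$ and the rows of $\mathbf H$ pairwise distinct. Suppose that*

*(i) $\tilde{\mathbf W}=\mathbf I$ and $\mathbf W\ge0$, or*

*(ii) $\tilde{\mathbf W}$ is invertible and $\tilde{\mathbf W}^{-1}\mathbf W\ge0$, or*

*(iii) $n=2$.*

*Then $\mathbf W=\tilde{\mathbf W}\mathbf P$ for some permutation matrix $\mathbf P$.*

We keep the observation on row sums from [5], and replace its computation with pairs of coefficients by the geometry of the unit sphere.

*Proof.* In each case $\mathbf W=\tilde{\mathbf W}\mathbf V$ for an $n\times n$ matrix $\mathbf V$. In (i) and (ii) this is clear, and $\mathbf V\ge0$. In (iii) the two distinct non-negative unit vectors $\mathbf h_1,\mathbf h_2$ are linearly independent, so we may multiply $\mathbf{WH}=\tilde{\mathbf W}\tilde{\mathbf H}$ by a right inverse of $\mathbf H$.

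By the rank assumption, $\mathbf V$ is invertible and $\tilde{\mathbf h}_i=\sum_jv_{ij}\mathbf h_j$. Summing coordinates and dividing by $\tau$ gives $\sum_jv_{ij}=1$.

If $n=2$, then $\tilde{\mathbf h}_i$ lies on the line through $\mathbf h_1$ and $\mathbf h_2$, which meets the unit sphere in no third point. So $(v_{i1},v_{i2})$ is $(1,0)$ or $(0,1)$. If $\mathbf V\ge0$, then

$$\sum_jv_{ij}\|\mathbf h_j-\tilde{\mathbf h}_i\|^2=2\sum_jv_{ij}-2\|\tilde{\mathbf h}_i\|^2=0$$

shows that $v_{ij}\ne0$ only if $\mathbf h_j=\tilde{\mathbf h}_i$, which holds for at most one $j$. In both cases each row of $\mathbf V$ has a single nonzero entry, equal to 1. Being invertible, $\mathbf V$ is a permutation matrix. □

## 4. EXAMPLES

Two examples show that the rank and sign conditions in theorem 3.1 cannot be dropped.

First take $m=1$ and $n=2$. The identity

$$3\,(0,1,2)+(2,1,0)=2\,(1,0,2)+2\,(0,2,1),$$

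divided by $\sqrt5$, is an instance of (4) with distinct rows, $\mathbf W=(3,1)$ and $\tilde{\mathbf W}=(2,2)$. So full row rank is not enough in case (iii).

Next take $m=n=T=3$, and let $\mathbf W,\mathbf H$ be invertible with positive entries, the rows of $\mathbf H$ being normalized as in (4). Let $\mathbf Q$ be the rotation about $\mathbf e$ by a small nonzero angle. Then $\tilde{\mathbf H}:=\mathbf{HQ}$ and $\tilde{\mathbf W}:=\mathbf{WHQ}^{-1}\mathbf H^{-1}$ are positive and satisfy (4). The matrix $\tilde{\mathbf W}^{-1}\mathbf W=\mathbf{HQH}^{-1}$ is close to $\mathbf I$ but different from it, so it is not a permutation matrix. Hence case (iii) does not extend to $n=3$.

## 5. CONCLUSION

The sparse projection theorem follows from invariance under shifts and positive scalings, together with one exchange argument showing that zeros are kept. The same proof covers Hoyer's original algorithm and the variant of [5], and it identifies the exception set as the set of inputs on which they fail. Uniqueness of the factorization, in the cases considered in [5], follows because the unit ball is strictly convex and a line meets its boundary at most twice.
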